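\documentclass[11pt]{article}

\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\nsq}[1]{\Vert #1 \Vert^2}
\newcommand{\wv}{{\bm w}}
\newcommand{\zv}{{\bm z}}
\newcommand{\rv}{{\bm r}}
\newcommand{\uv}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\xv}{{\bm x}}
\newcommand{\yv}{{\bm y}}
\newcommand{\sv}{{\bm s}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Shorter Way to Analyze Catalyst with Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

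\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Pillutla, Roulet, Kakade and
Harchaoui (2019), the outer loop guarantee of the Casimir algorithm for training
structured prediction models. Casimir is an accelerated proximal point method in
which the steps are inexact and both the smoothing and the regularization vary.
Our proof follows one non-negative number, the excess over the optimum of the
current subproblem at a single point. Each iteration takes two applications of
the definition of strong convexity and a comparison of two quadratics. We obtain
the theorem with its original hypotheses and constants, together with a slightly
sharper bound that holds under fewer hypotheses.
\end{abstract}

\section{Introduction}
Consider the regularized finite sum
\begin{align} \label{eq:prob}
  \min_{\wv \in \reals^d} \left[ F(\wv) := \frac1n \sum_{i=1}^n
  h\big(\bm A^{(i)} \wv + \bm b^{(i)}\big) + \frac{\lambda}{2} \nsq{\wv} \right] ,
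\end{align}
where $h : \reals^m \to \reals$ is convex and $\lambda \ge 0$. When $h$ returns
the largest coordinate of its argument, this is the training problem of a
structural support vector machine. Fast incremental methods do not apply to it
directly, since $h$ is not smooth.

The Casimir algorithm of \citet{pillutla2019} addresses this by running a smooth
solver on a sequence of smoothed proximal subproblems and extrapolating between
their approximate solutions. Its central guarantee, Theorem~16 of that paper,
bounds the error after $k$ outer iterations for general schedules of smoothing,
regularization and accuracy. All of their complexity bounds for Casimir rest on
it. The original proof introduces four auxiliary sequences, builds a potential
function from them, and passes through four lemmas and two claims.

We prove the same theorem from first principles. Two observations make most of
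that apparatus unnecessary.

\begin{description}
\item[The Stopping Criterion is a Convex Combination.]
Solving a subproblem to relative accuracy $\delta$ means that a certain average,
with weights $1-\delta$ and $\delta$, lies below the minimum of the subproblem.
We bound that minimum by the value at a point formed with the same weights, and
the error cancels. The exact proximal point never appears.

\item[The Subproblem is Its Own Potential.]
We track the value of the $k$th subproblem at one point, measured from the
minimum of $F$. The smoothed objectives decrease with $k$ and stay above $F$, so
this value is non-negative and a change of smoothing needs no correction term.
The extrapolation rule enters only through the fact that two quadratics differ
by a constant.
\end{description}

Sec.~\ref{sec:related} discusses earlier work and the ideas taken from it.
Sec.~\ref{sec:algo} recalls the smoothing and the algorithm.
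Sec.~\ref{sec:results} states the results, and Sec.~\ref{sec:proof} contains the
proof.

\subsection{Related Work} \label{sec:related}

\begin{table}[t]
\caption{\small The two proofs of Thm.~\ref{thm:main}, step by step.}
\label{tab:compare}
\vspace{2mm}
\centering \small
\begin{tabular}{p{0.19\textwidth} p{0.40\textwidth} p{0.31\textwidth}}
\toprule
\textbf{Step} & \textbf{\citet{pillutla2019}} & \textbf{This paper} \\
\midrule
Auxiliary sequences & $\rv_k, \vv_k, \gamma_k, \eta_k$ & $\rv_k$ \\[3pt]
Quantity tracked & A potential built from these sequences
  & The subproblem's value at $\rv_k$ \\[3pt]
Inexact step & Exact proximal point, two quadratic growth bounds, Young's inequality
  & One convexity inequality \\[3pt]
Extrapolation & Seven identities for the auxiliary sequences, Jensen's inequality
  & Two matching coefficients \\[3pt]
Smoothing & Three separate correction terms
  & Monotonicity, and the error at $\wv^*$ \\[3pt]
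Decrease of $\alpha_k$ & Quadratic formula, square root estimates
  & One rearrangement of the update \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Accelerated Proximal Point Methods}
\citet{guler1992} accelerated the proximal point algorithm using the
extrapolation of \citet{nesterov1983}. The Catalyst scheme of \citet{lin2018}
treats the relative stopping criterion used here, for a fixed objective and a
fixed regularization. The proof of \citet{pillutla2019} extends theirs, and is
the only earlier proof of Thm.~\ref{thm:main} known to us.
Table~\ref{tab:compare} compares it with ours.
\citet{kulunchakov2019} extend the analysis of Catalyst to stochastic surrogates,
and point out that their surrogates resemble estimate sequences.

\paragraph{Other Inexact Schemes}
Compact analyses exist for neighboring algorithms. These include the method of
\citet{monteiro2013}, as presented by \citet{daspremont2021}, and the variants of
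Catalyst due to \citet{carmon2022} and \citet{lan2023}. The last is closest to
our argument, but it takes an inequality of the type of our
Lemma~\ref{lem:stop} as its requirement on the inner solver. All of these schemes
differ from Casimir in their updates and error conditions, and keep the objective
fixed.

\paragraph{Adaptive Smoothing}
The smoothing is that of \citet{nesterov2005}. \citet{trandinh2017} decreases it
along an accelerated proximal gradient method and, as we do, measures smoothed
values against the unsmoothed optimum. The approximations in that work lie below
the objective, whereas those of Casimir lie above it. Our treatment of
inexactness relies on this sign.

\paragraph{Proof Techniques}
The comparison point $\rv_k$ is classical \citep[see, e.g.,][]{tseng2008} and is
used by \citet{lin2018}, \citet{kulunchakov2019} and \citet{pillutla2019}.
The left side of \eqref{eq:energy} below is the usual energy of accelerated
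methods in other variables. Comparing an inexact minimizer with points of a
segment is also a known device: \citet[Lemma~3]{lee2019} use it for a different
criterion, without acceleration. The inequalities in our Lemmas~\ref{lem:alpha},
\ref{lem:stop} and~\ref{lem:extra} correspond to Lemma~21, a special case of
Lemma~22, and Claim~24 with its accompanying identities in \citet{pillutla2019}.
Our contribution lies in their direct proofs and in the recursion of
Prop.~\ref{prop:rec}, which replaces their Lemma~25. No result of that paper is
assumed.

\subsection{Notation}
Vectors are set in bold and $\Vert\cdot\Vert$ is the Euclidean norm. The convex
conjugate of $h$ is $h^*$. Empty products equal $1$ and empty sums equal $0$.
For $\sigma \ge 0$, a function $f$ is $\sigma$-strongly convex when, for all
$\xv, \yv$ and $t \in [0,1]$,
\begin{align} \label{eq:sc}
  f\big((1-t)\xv + t\yv\big) \le (1-t) f(\xv) + t f(\yv)
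  - \frac{\sigma}{2}\, t(1-t) \nsq{\yv - \xv} \,.
\end{align}
As in the original theorem, $F$ is assumed to have a minimizer $\wv^*$, and
$F^* := F(\wv^*)$.

\section{The Casimir Algorithm} \label{sec:algo}
We recall the smoothed objectives first, then the outer loop that uses them.

\subsection{Smoothing the Objective}
\begin{definition} \label{def:smooth}
Let $\omega : \dom h^* \to \reals$ satisfy $-D \le \omega \le 0$. For
$\mu \ge 0$, set
\[
  h_{\mu\omega}(\yv) := \sup_{\uv \in \dom h^*}
  \big\{ \langle \uv, \yv \rangle - h^*(\uv) - \mu\, \omega(\uv) \big\} \,,
\]
and let $F_{\mu\omega}$ be the objective \eqref{eq:prob} with $h_{\mu\omega}$ in
place of $h$.
\end{definition}
\noindent
One takes $\omega$ strongly convex to make $h_{\mu\omega}$ smooth, but this
matters only to the inner solver.

As a supremum of affine functions, $h_{\mu\omega}$ is convex, so $F_{\mu\omega}$
is $\lambda$-strongly convex. A finite convex function equals its biconjugate
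\citep[Thm.~12.2]{rockafellar1970}, so $h_{0\omega} = h$. Since
$0 \le -\omega \le D$, the definition gives
\begin{align} \label{eq:sandwich}
  F \le F_{\mu'\omega} \le F_{\mu\omega} \le F + \mu D
  \qquad \text{whenever } 0 \le \mu' \le \mu \,.
\end{align}

\subsection{The Outer Loop}
The method is shown in Algo.~\ref{algo:casimir}. Iteration $k$ has a smoothing
level $\mu_k$, a regularization weight $\kappa_k$ and a center $\zv_{k-1}$. We
write
\[
  F_k := F_{\mu_k\omega} \,, \qquad
  G_k(\wv) := F_k(\wv) + \frac{\kappa_k}{2} \nsq{\wv - \zv_{k-1}} \,, \qquad
  \sigma_k := \kappa_k + \lambda \,,
\]
so that the subproblem $G_k$ is $\sigma_k$-strongly convex. The analysis applies
to any points $\wv_k$ that satisfy \eqref{eq:stop}, however they are computed.

\begin{algorithm}[t]
\caption{Casimir \citep{pillutla2019}}
\label{algo:casimir}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\wv_0 \in \reals^d$, $\alpha_0 \in (0,1)$, smoothing
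  levels $\mu_1 \ge \mu_2 \ge \cdots \ge 0$, weights $\kappa_k > 0$ and
  accuracies $\delta_k \in [0,1)$ for $k \ge 1$.
\STATE Put $\zv_0 = \wv_0$.
\FOR{$k = 1, 2, \ldots$}
\STATE Obtain from the inner solver a point $\wv_k$ with
  \begin{align} \label{eq:stop}
    G_k(\wv_k) - \min G_k \le \frac{\delta_k \kappa_k}{2} \nsq{\wv_k - \zv_{k-1}} \,.
  \end{align}
\STATE Let $\alpha_k$ be the non-negative root of
  \begin{align} \label{eq:alpha}
    \sigma_{k+1} \alpha_k^2 = (1-\alpha_k)\, \sigma_k \alpha_{k-1}^2 + \lambda \alpha_k \,.
  \end{align}
\STATE Extrapolate:
  \begin{align} \label{eq:beta}
    \zv_k = \wv_k + \beta_k (\wv_k - \wv_{k-1}) \,, \qquad
    \beta_k = \frac{\sigma_k \alpha_{k-1} (1 - \alpha_{k-1})}
                   {\sigma_k \alpha_{k-1}^2 + \sigma_{k+1} \alpha_k} \,.
  \end{align}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis of the Outer Loop}
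We state the guarantees in Sec.~\ref{sec:results} and establish them in
Sec.~\ref{sec:proof}.

\subsection{Convergence Results} \label{sec:results}
The following is Theorem~16 of \citet{pillutla2019}.

\begin{theorem} \label{thm:main}
Run Algo.~\ref{algo:casimir} on Problem~\eqref{eq:prob}, smoothed as in
Def.~\ref{def:smooth}. Assume that $(\kappa_k)_{k \ge 1}$ is non-decreasing and
$\alpha_0^2 \ge \lambda/(\lambda + \kappa_1)$. Then
$0 < \alpha_k \le \alpha_{k-1} < 1$ for every $k \ge 1$, and for every $k \ge 0$,
\begin{align} \label{eq:main}
  F(\wv_k) - F^* \le \frac{\mcA_0^{k-1}}{\mcB_1^k} \Delta_0 + \mu_k D
  + \sum_{j=1}^k \frac{\mcA_j^{k-1}}{\mcB_j^k}
    \big( \mu_{j-1} - (1-\delta_j)\mu_j \big) D \,.
\end{align}
Here $\mcA_i^j := \prod_{l=i}^j (1-\alpha_l)$,
$\mcB_i^j := \prod_{l=i}^j (1-\delta_l)$, $\mu_0 := 2\mu_1$ and
\[
  \Delta_0 := F(\wv_0) - F^*
  + \frac{\sigma_1 \alpha_0^2 - \lambda \alpha_0}{2(1-\alpha_0)} \nsq{\wv_0 - \wv^*} \,.
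\]
\end{theorem}

We derive it from a recursion for the values of the subproblems. For $k \ge 1$,
let
\[
  \rv_k := (1-\alpha_{k-1}) \wv_{k-1} + \alpha_{k-1} \wv^*
  \qquad \text{and} \qquad
  \Phi_k := G_k(\rv_k) - F^* \,.
\]
The recursion needs neither the monotonicity of $(\kappa_k)$ nor the lower bound
on $\alpha_0$.

\begin{proposition} \label{prop:rec}
For any input of Algo.~\ref{algo:casimir}, we have
$\Phi_1 \le (1-\alpha_0)\Delta_0 + \mu_1 D$ and, for every $k \ge 1$,
\begin{align} \label{eq:rec}
  F(\wv_k) - F^* \le \Phi_k \,, \qquad
  \Phi_{k+1} \le \frac{1-\alpha_k}{1-\delta_k}\, \Phi_k + \alpha_k \mu_{k+1} D \,.
\end{align}
\end{proposition}
\noindent
As the proof of Thm.~\ref{thm:main} will show, this improves \eqref{eq:main} by a
factor $1-\delta_k$ for $k \ge 1$. Rates can also be read directly from
\eqref{eq:rec}. We record the strongly convex case, whose proof is in
Appendix~\ref{sec:a:cor}.

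\begin{corollary} \label{cor:sc}
Let $\lambda > 0$, $\kappa_k = \kappa$, $q = \lambda/(\lambda+\kappa)$ and
$\eta = 1 - \sqrt q/2$. Take $\alpha_0 = \sqrt q$ and
$\delta_k = \sqrt q/(2 - \sqrt q)$. Then, for $k \ge 1$,
\[
  F(\wv_k) - F^* \le 2\eta^k \big( F(\wv_0) - F^* \big) + c\, \mu_k D \,,
\]
with $c = 2$ if $\mu_k = \mu$ is constant, and $c = 4$ if
$\mu_k = \mu\,\eta^{k/2}$.
\end{corollary}
\noindent
In Corollaries~17 and~18 of \citet{pillutla2019}, the constants in place of $c$
grow like $1/(1-\sqrt q)$ as $q \to 1$.

\subsection{Proof of Convergence} \label{sec:proof}
There is one lemma for each step of the algorithm. We begin with the
update~\eqref{eq:alpha}. Subtracting $\lambda\alpha_k^2$ from both sides puts it
in the form
\begin{align} \label{eq:quad}
  \kappa_{k+1} \alpha_k^2
  = (1-\alpha_k) \big( \sigma_k \alpha_{k-1}^2 + \lambda \alpha_k \big) \,.
\end{align}

\begin{lemma} \label{lem:alpha}
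Every $\alpha_k$ is well defined and lies in $(0,1)$. Under the assumptions of
Thm.~\ref{thm:main}, $\alpha_k \le \alpha_{k-1}$.
\end{lemma}
\begin{proof}
If $\alpha_{k-1} > 0$, the two roots of \eqref{eq:alpha} have a negative product,
so $\alpha_k$ is well defined and positive. Then \eqref{eq:quad} forces
$\alpha_k < 1$. Next, \eqref{eq:alpha} also reads
$\sigma_{k+1}\alpha_k^2 - \lambda = (1-\alpha_k)(\sigma_k\alpha_{k-1}^2 - \lambda)$.
When $\sigma_1\alpha_0^2 \ge \lambda$, these differences are therefore
non-negative and non-increasing. With $\sigma_k \le \sigma_{k+1}$, we get
$\sigma_k \alpha_k^2 \le \sigma_{k+1}\alpha_k^2 \le \sigma_k\alpha_{k-1}^2$.
\end{proof}

The stopping criterion yields a lower bound on the subproblem.

\begin{lemma} \label{lem:stop}
For all $k \ge 1$ and $\wv \in \reals^d$, we have
$F_k(\wv_k) + (1-\delta_k) \frac{\sigma_k}{2} \nsq{\wv - \wv_k} \le G_k(\wv)$.
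\end{lemma}
\begin{proof}
Let $t \in (\delta_k, 1)$. Criterion~\eqref{eq:stop} still holds with $t$ in
place of $\delta_k$, and its right side is then $t\,(G_k(\wv_k) - F_k(\wv_k))$.
Rearranging and applying \eqref{eq:sc},
\begin{align*}
  (1-t) G_k(\wv_k) + t F_k(\wv_k) \le \min G_k
  &\le G_k\big( (1-t)\wv_k + t\wv \big) \\
  &\le (1-t) G_k(\wv_k) + t\, G_k(\wv) - \frac{\sigma_k}{2}\, t(1-t) \nsq{\wv - \wv_k} \,.
\end{align*}
Cancel $(1-t)G_k(\wv_k)$, divide by $t$, and let $t \downarrow \delta_k$.
\end{proof}

The extrapolation links one subproblem to the next.

\begin{lemma} \label{lem:extra}
For all $k \ge 1$, we have
\[
  \kappa_{k+1} \nsq{\rv_{k+1} - \zv_k}
  \le (1-\alpha_k) \big( \sigma_k \nsq{\rv_k - \wv_k}
      + \lambda \alpha_k \nsq{\wv^* - \wv_k} \big) \,.
\]
\end{lemma}
\begin{proof}
With $\xv = \wv^* - \wv_k$ and $\sv = \wv_k - \wv_{k-1}$, the claim is
\[
  \kappa_{k+1} \nsq{\alpha_k \xv - \beta_k \sv}
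  \le (1-\alpha_k) \big( \sigma_k \nsq{\alpha_{k-1}\xv - (1-\alpha_{k-1})\sv}
      + \lambda \alpha_k \nsq{\xv} \big) \,.
\]
Fix $\sv$ and view both sides as quadratics in $\xv \in \reals^d$. The
coefficients of $\nsq{\xv}$ agree by \eqref{eq:quad}. Adding
$\kappa_{k+1}\alpha_k(1-\alpha_k)$ to both sides of \eqref{eq:quad} gives
$\kappa_{k+1}\alpha_k = (1-\alpha_k)(\sigma_k\alpha_{k-1}^2 + \sigma_{k+1}\alpha_k)$,
so by \eqref{eq:beta},
\[
  \kappa_{k+1} \alpha_k \beta_k = (1-\alpha_k)\, \sigma_k \alpha_{k-1} (1-\alpha_{k-1}) \,.
\]
Thus the coefficients of $\langle \xv, \sv \rangle$ agree too, and the two sides
differ by a constant. It is enough to compare them at
$\xv = (\beta_k/\alpha_k)\sv$, where the left side is zero and the right side is
non-negative.
\end{proof}

We now combine the lemmas. Subtracting $F^*$ from $F$, $F_k$ and $G_k$ does not
affect the algorithm, so we assume $F^* = 0$ in the rest of this section. By
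\eqref{eq:sandwich},
\begin{align} \label{eq:order}
  0 \le F \le F_{k+1} \le F_k \qquad \text{and} \qquad F_k(\wv^*) \le \mu_k D \,.
\end{align}

\begin{proof}[Proof of Prop.~\ref{prop:rec}]
Lemma~\ref{lem:stop} at $\wv = \rv_k$ gives $F(\wv_k) \le F_k(\wv_k) \le \Phi_k$.
Because $F_k(\wv_k) \ge 0$, it also gives
\begin{align} \label{eq:energy}
  F_k(\wv_k) + \frac{\sigma_k}{2} \nsq{\rv_k - \wv_k} \le \frac{\Phi_k}{1-\delta_k} \,.
\end{align}
For $k \ge 0$, apply \eqref{eq:sc} to $F_{k+1}$ at
$\rv_{k+1} = (1-\alpha_k)\wv_k + \alpha_k\wv^*$, and bound $F_{k+1}(\wv^*)$ by
\eqref{eq:order}:
\begin{align} \label{eq:upper}
  \Phi_{k+1} \le (1-\alpha_k) F_{k+1}(\wv_k) + \alpha_k \mu_{k+1} D
  + \frac{\kappa_{k+1}}{2} \nsq{\rv_{k+1} - \zv_k}
  - \frac{\lambda}{2} \alpha_k (1-\alpha_k) \nsq{\wv^* - \wv_k} \,.
\end{align}
For $k \ge 1$, Lemma~\ref{lem:extra} bounds the last two terms together by
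$(1-\alpha_k)\frac{\sigma_k}{2}\nsq{\rv_k - \wv_k}$. Since $F_{k+1} \le F_k$, the
recursion in \eqref{eq:rec} follows from \eqref{eq:energy}.

For $k = 0$, we have $\rv_1 - \zv_0 = \alpha_0(\wv^* - \wv_0)$, so the last two
terms of \eqref{eq:upper} sum to
$\frac12(\sigma_1\alpha_0^2 - \lambda\alpha_0)\nsq{\wv^* - \wv_0}$. Since
$F_1(\wv_0) \le F(\wv_0) + \mu_1 D$, we obtain
$\Phi_1 \le (1-\alpha_0)\Delta_0 + \mu_1 D$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
The statement on $(\alpha_k)$ is Lemma~\ref{lem:alpha}. Let $U_k$ be the right
side of \eqref{eq:main}. The case $k = 0$ holds because
$U_0 = \Delta_0 + \mu_0 D$ and $\sigma_1\alpha_0^2 \ge \lambda \ge \lambda\alpha_0$.
Splitting off the last factor of each product and the last term of the sum, we
have for $k \ge 0$,
\[
  (1-\delta_{k+1})(U_{k+1} - \mu_{k+1}D)
  = (1-\alpha_k)(U_k - \mu_k D) + \big( \mu_k - (1-\delta_{k+1})\mu_{k+1} \big) D \,,
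\]
that is,
\[
  (1-\delta_{k+1})\, U_{k+1} = (1-\alpha_k)\, U_k + \alpha_k \mu_k D \,.
\]
In particular, $(1-\delta_1)U_1 = (1-\alpha_0)\Delta_0 + \mu_0 D \ge \Phi_1$.
Since $\mu_{k+1} \le \mu_k$, induction with \eqref{eq:rec} gives
$\Phi_k \le (1-\delta_k)U_k$ for all $k \ge 1$. Hence
$0 \le F(\wv_k) \le (1-\delta_k)U_k$, which implies \eqref{eq:main}.
\end{proof}

\section{Future Directions}
The outer loop guarantee of Casimir reduces to a scalar recursion for the values
of its own subproblems. Since Thm.~\ref{thm:main} is recovered unchanged, the
results that \citet{pillutla2019} deduce from it are unaffected. We have not
revisited their analysis of the inner loop.

Two questions are left untouched. The first is whether the factor
$1/(1-\delta_k)$ in \eqref{eq:rec} reflects the true worst case over many
iterations. The second concerns adaptive smoothing, for which the total
complexity bounds of \citet{pillutla2019} are not accelerated. The wider range of
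schedules allowed by Prop.~\ref{prop:rec} may be useful there.

\appendix
\section{Proof of Corollary~\ref{cor:sc}} \label{sec:a:cor}
With these parameters, \eqref{eq:alpha} gives $\alpha_k = \sqrt q$ for all $k$,
and so $(1-\alpha_k)/(1-\delta_k) = \eta$. By $\lambda$-strong convexity of $F$,
\[
  \Delta_0 = F(\wv_0) - F^* + \frac{\lambda}{2}\nsq{\wv_0 - \wv^*}
  \le 2\big(F(\wv_0) - F^*\big) \,.
\]
By Prop.~\ref{prop:rec}, it is then enough to show that
$\Phi_k \le \eta^k \Delta_0 + c\,\mu_k D$. This holds for $k = 1$, as
$1 - \sqrt q \le \eta$ and $c \ge 1$. By \eqref{eq:rec}, it passes from $k$ to
$k+1$ provided that
\[
  c\,\eta\,\mu_k + \sqrt q\, \mu_{k+1} \le c\, \mu_{k+1} \,.
\]
For constant $\mu_k$ and $c = 2$, this follows from $2\eta + \sqrt q = 2$. For
$\mu_{k+1} = \sqrt\eta\,\mu_k$ and $c = 4$, it follows from
$\sqrt\eta \le 1 - \sqrt q/4$. \qed

\end{document}
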